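# A short proof of the matrix pencil characterization of minimizers under a sign-indefinite quadratic equality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Palanthandalam-Madapusi, Van Pelt, and Bernstein determined the minimizers of a positive-semidefinite quadratic form on a nonempty positive level set of a second, possibly indefinite, quadratic form. They are the feasible null vectors of one distinguished matrix in the associated pencil. We give a short, self-contained proof of this theorem under its original hypotheses. A single quadratic expansion at a minimizer yields both the null vector and the semidefiniteness that identifies the matrix. The same expansion also treats local minimizers and indefinite objectives.

**Keywords** Matrix pencil · Quadratic programming · Rayleigh quotient

## 1 Introduction

Let $M,N\in\mathbb{R}^{n\times n}$ be symmetric, where $M$ is positive semidefinite and $N$ has a positive eigenvalue, and let $\gamma>0$. This note concerns the problem

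$$\min\ \theta^{\mathrm T}M\theta\quad\text{subject to}\quad\theta^{\mathrm T}N\theta=\gamma. \tag{1}$$

The feasible set may be unbounded, and the minimum need not be attained. The main result of [6], Theorem 5.10, states that the solutions of (1) are exactly the feasible null vectors of $M-\alpha_{\max}N$, where $\alpha_{\max}$ is the largest $\alpha\ge0$ for which $M-\alpha N$ is positive semidefinite. The matrix $N$ and the pencil $M-sN$ are both allowed to be singular.

This characterization can be deduced from more general results. Song, Liu, and Xia [7, Lemma 3.1] obtain a multiplier form of it by invoking Moré's theorem on the generalized trust region problem [5, Theorem 3.2], which already contains the required implication. For operators on a Hilbert space with indefinite $N$, a version follows from [2, Proposition 3.2 and Lemma 3.10], which rest on a quoted theorem of Finsler type. A related trace minimization problem for semidefinite pencils is studied in [4].

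The simplest self-contained proof that we know is the one in [6], which is already elementary. It consists of Proposition 4.1, Fact 4.5, Proposition 5.1, Theorem 5.6, Lemma 5.7, and Theorem 5.8 of that paper. The existence of $\alpha_{\max}$ is obtained from continuity of eigenvalues and an orthogonal diagonalization. A minimizer $\theta$ with cost $\beta\gamma$ is then handled in two stages. First, an argument by contradiction shows that $M-\beta N$ is positive semidefinite, using the sign of $M$ to rescale a negative direction into the feasible set. Second, $(M-\beta N)\theta=0$ follows from the standard fact, stated there without proof, that the zeros of a semidefinite form are null vectors.

We replace these two stages by one. The positive multiples of feasible points fill an *open* set, so $\theta$ is an unconstrained local minimizer of $x^{\mathrm T}(M-\beta N)x$. Expanding this form at $\theta$ gives both conclusions. This expansion is the usual proof of the standard fact just mentioned, and so the separate argument for semidefiniteness disappears. The resulting proof uses no diagonalization, continuity of eigenvalues, multiplier theorem, or distinction of cases.

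The ingredients are familiar. The lower bound on the cost, the easy inclusion that follows from it, the number $\beta$, and the use of rescaling are all in [6]. Passing from a quotient to a difference at the optimal value is Dinkelbach's device [1]. The expansion is the classical first and second variation of a Rayleigh quotient with the denominator cleared. The same variation, with the denominator retained, is applied to a problem with two constraints in the proof of [7, Theorem 3.8]. Our contribution is the observation that these ingredients suffice for the whole theorem.

The complete proof consists of Proposition 3.1 and Theorem 4.1. The remaining results are complements.

**Notation** $\mathcal N(A)$ denotes the null space of $A$, and $\|\cdot\|$ is the Euclidean norm. For symmetric $A$, we write $A\ge0$ if $x^{\mathrm T}Ax\ge0$ for every $x\in\mathbb R^n$.

## 2 Quadratic programming problem

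We keep the symbols of [6]. The *objective function* and the *constraint set* are

$$\mathcal J(\theta)\triangleq\theta^{\mathrm T}M\theta,\qquad \mathcal D_\gamma(N)\triangleq\{\theta\in\mathbb R^n:\theta^{\mathrm T}N\theta=\gamma\}.$$

The *solution set* $\mathcal W_\gamma(N)$ is the set, possibly empty, of global minimizers of $\mathcal J$ on $\mathcal D_\gamma(N)$.

The hypotheses stated before (1) hold throughout, except that Proposition 4.2 does not require $M\ge0$. The set $\mathcal D_\gamma(N)$ is nonempty, since it contains a multiple of an eigenvector for a positive eigenvalue of $N$.

## 3 Properties of $\alpha_{\max}$

Let

$$\mathcal S\triangleq\{\alpha\ge0: M-\alpha N\ge0\}.$$

**Proposition 3.1** *For all $\alpha\in\mathcal S$ and $x\in\mathcal D_\gamma(N)$,*

$$\alpha\gamma\le\mathcal J(x). \tag{2}$$

*Furthermore, $\mathcal S$ has a largest element, denoted by $\alpha_{\max}$.*

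*Proof* Inequality (2) is $x^{\mathrm T}(M-\alpha N)x\ge0$. The set $\mathcal S$ contains $0$, is bounded by (2), and is closed because it is defined by nonstrict linear inequalities in $\alpha$. □

The next result, which is [6, Proposition 4.3], is not used below. It shows that $\alpha_{\max}$ is a generalized eigenvalue of $(M,N)$ whether or not (1) has a solution.

**Proposition 3.2** $\det(M-\alpha_{\max}N)=0$.

*Proof* Otherwise $M-\alpha_{\max}N$ is positive definite. Then so is $M-\alpha N$ for $\alpha$ slightly larger than $\alpha_{\max}$, contrary to maximality. □

## 4 Characterization of solutions

We now prove [6, Theorem 5.10], together with the formula for the minimum.

**Theorem 4.1** *Let $M\ge0$, let $N$ be symmetric with a positive eigenvalue, and let $\gamma>0$. Then*

$$\mathcal W_\gamma(N)=\mathcal N(M-\alpha_{\max}N)\cap\mathcal D_\gamma(N). \tag{3}$$

*In particular, (1) has a solution if and only if this intersection is nonempty, and in that case the minimum is $\alpha_{\max}\gamma$.*

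*Proof* If $\theta$ is feasible and $M\theta=\alpha_{\max}N\theta$, then $\mathcal J(\theta)=\alpha_{\max}\gamma$, which is minimal by (2).

Conversely, let $\theta\in\mathcal W_\gamma(N)$, and put $\beta\triangleq\mathcal J(\theta)/\gamma\ge0$ and $A\triangleq M-\beta N$. For feasible $x$, we have $x^{\mathrm T}Ax=\mathcal J(x)-\mathcal J(\theta)\ge0$, with equality at $x=\theta$. By scaling, $x^{\mathrm T}Ax\ge0$ throughout the open set $\{x:x^{\mathrm T}Nx>0\}$, which contains $\theta$. Hence, for each $y\in\mathbb R^n$ and all real $t$ sufficiently close to $0$,

$$0\le(\theta+ty)^{\mathrm T}A(\theta+ty)=2t\,y^{\mathrm T}A\theta+t^2\,y^{\mathrm T}Ay. \tag{4}$$

Since $t$ may have either sign, (4) forces $y^{\mathrm T}A\theta=0$, and then $y^{\mathrm T}Ay\ge0$. As $y$ is arbitrary, $A\theta=0$ and $\beta\in\mathcal S$. By (2) with $x=\theta$, no element of $\mathcal S$ exceeds $\beta$. Thus $\beta=\alpha_{\max}$ and $(M-\alpha_{\max}N)\theta=0$. □

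The derivation of (4) does not use the sign of $M$, and it involves only points near $\theta$. It therefore also proves Lemma 3.1 and Theorem 3.2 of [7], which we combine in the next statement. The proofs in [7] use Moré's theorem, second-order necessary conditions, and a dimension count.

**Proposition 4.2** *Let $M$ be an arbitrary symmetric matrix, let $\theta\in\mathcal D_\gamma(N)$, and put $A\triangleq M-(\mathcal J(\theta)/\gamma)N$. Then the following conditions are equivalent:*

(i) *$\theta$ is a global minimizer of $\mathcal J$ on $\mathcal D_\gamma(N)$.*

(ii) *$\theta$ is a local minimizer of $\mathcal J$ on $\mathcal D_\gamma(N)$.*

(iii) *$A\ge0$ and $A\theta=0$.*

*Proof* For feasible $x$, we have $x^{\mathrm T}Ax=\mathcal J(x)-\mathcal J(\theta)$. Hence (iii) implies (i), which implies (ii).

Assume (ii), fix $y\in\mathbb R^n$, and let $x_t\triangleq\theta+ty$. For $t$ near $0$, the vector $\sqrt{\gamma/(x_t^{\mathrm T}Nx_t)}\,x_t$ is defined and feasible, and it tends to $\theta$ as $t\to0$. Thus (4) holds for all $t$ near $0$, and (iii) follows as before. □

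## 5 Existence of solutions

We return to the case $M\ge0$. Theorem 4.1 leads to a test for existence that does not require computing $\alpha_{\max}$. For attainability criteria in problems that also contain linear terms, see [3,8].

We use the fact that, if $A\ge0$ and $z^{\mathrm T}Az=0$, then $Az=0$. This follows from (4) with $z$ in place of $\theta$.

**Proposition 5.1** *Problem (1) has no solution if and only if both of the following conditions hold:*

(i) *$x^{\mathrm T}Nx\le0$ for all $x\in\mathcal N(M)$.*

(ii) *Some $z\in\mathcal N(M)$ satisfies $z^{\mathrm T}Nz=0$ and $Nz\ne0$.*

*Furthermore, (ii) implies that $\alpha_{\max}=0$.*

*Proof* If (ii) holds, then $z^{\mathrm T}(M-\alpha_{\max}N)z=0$, and so $0=(M-\alpha_{\max}N)z=-\alpha_{\max}Nz$. Hence $\alpha_{\max}=0$. By (3), $\mathcal W_\gamma(N)=\mathcal N(M)\cap\mathcal D_\gamma(N)$, which is empty if (i) also holds.

Conversely, assume that (1) has no solution. Then (i) holds, since otherwise rescaling would give a feasible point of zero cost. Adding a vector in $\mathcal K\triangleq\mathcal N(M)\cap\mathcal N(N)$ changes neither quadratic form, so there is a minimizing sequence $(\theta_k)$ in $\mathcal D_\gamma(N)\cap\mathcal K^\perp$. A limit point of this sequence would solve (1), and thus $\|\theta_k\|\to\infty$.

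Let $z$ be a limit point of $\theta_k/\|\theta_k\|$. Both forms are bounded along $(\theta_k)$, so $z^{\mathrm T}Mz=z^{\mathrm T}Nz=0$, and hence $Mz=0$. Since $z$ is a unit vector in $\mathcal K^\perp$, it follows that $Nz\ne0$. This proves (ii). □

The following corollary contains the existence assertions of Proposition 7.1 and Corollaries 8.2–8.7 of [6].

**Corollary 5.2** *Problem (1) has a solution if $\alpha_{\max}>0$, or if $N\ge0$, or if no nonzero $z$ satisfies $z^{\mathrm T}Mz=z^{\mathrm T}Nz=0$.*

*Proof* Each hypothesis rules out (ii) of Proposition 5.1. □

To illustrate, take Example 2 of [6], in which

$$M=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad N=\begin{bmatrix}1&1\\1&0\end{bmatrix}.$$

Here $\mathcal N(M)$ is spanned by $z=[\,0\ \ 1\,]^{\mathrm T}$, which satisfies $z^{\mathrm T}Nz=0$ and $Nz\neq0$. Hence $\alpha_{\max}=0$ and (1) has no solution.

## 6 Conclusions

The characterization (3) follows, under the hypotheses of [6], from the lower bound (2) and the expansion (4). The linear term of the expansion makes a minimizer a null vector of a matrix in the pencil. The quadratic term, together with (2), identifies that matrix as $M-\alpha_{\max}N$.
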